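# Importance Weighting Is Not Minimax Optimal for Evaluating Many Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of evaluating every policy in a class from one contextual bandit log, with no model of the rewards. For a single policy, importance weighting is known to be minimax optimal up to a constant. We show that this fails for classes, and we determine by how much. For $n\le m\le n^2$, the worst-case ratio between the error of the best weighting estimator given $m$ records and the minimax error given $n$ records is $\Theta(\log n/\log(2m/n))$. On the hard instances, every weighting estimator is within a constant of ignoring the data, while a variant of SWITCH tuned by counting collisions has vanishing relative error. We also show that metric entropy, generic chaining and similar functions of pairwise distances cannot give the minimax error or the minimax regret up to constants. For regret, this holds even in agnostic binary classification with a known marginal distribution.

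## 1 Introduction

A contextual bandit log records contexts, the actions that a deployed policy took in them, and the resulting rewards. Off-policy evaluation uses the log to estimate what another policy would have earned. Its main advantage over an online experiment is that one log can serve many candidate policies. Since the candidates will be compared, the estimates need to be accurate for all of them at once.

The theory for a single candidate is well developed. Wang, Agarwal and Dudík (2017) considered the *agnostic* setting, where only the scale of the rewards is known. They proved that, for continuous context distributions, inverse propensity scoring (IPS) and the doubly robust (DR) estimator are minimax optimal up to constants. They also introduced SWITCH, which hands actions with large importance weights to a reward model. Ma et al. (2022) showed that SWITCH is optimal at every sample size in multi-armed bandits, and Mou et al. (2022) gave local lower bounds. Together these results suggest that, without assumptions on the rewards, all that remains is to choose good weights. We ask: *Is this still true when a whole class of policies is evaluated?*

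It is not. We construct an agnostic problem, with two actions and deterministic policies, on which every weighting estimator has error of order $\log n$ times the minimax error. The weights may be designed jointly for the whole class and may depend on all logged contexts and actions. We prove a matching upper bound, and we determine how the loss shrinks when weighting is given more data.

One might still hope to extend the risk formula of Wang et al. to classes by applying it to differences of policies and chaining. We rule this out as well. Two classes can have nearly identical pairwise geometry while their minimax errors, and their minimax regrets, differ by an unbounded factor.

The first part of the paper states these limits. The second part constructs the estimator that beats weighting.

## 2 Setup

A record is a triple $(x,a,r)$. The context $x$ is drawn from $\lambda$, the action $a$ is drawn from a finite set by the logging policy $\mu(\cdot\mid x)$, and the reward $r\in[0,1]$ has conditional mean $f(x,a)$. Records are i.i.d. A target policy $\pi$ has importance weights $\rho^\pi(x,a)=\pi(a\mid x)/\mu(a\mid x)$, assumed finite, and value $v^\pi=v^\pi(f)=\mathbb E_\mu[\rho^\pi f]$. We are given a finite class $\Pi$ of target policies, of arbitrary size.

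Let $Z$ denote all the logged contexts and actions. A *weighting estimator* has the form

$$\hat v^\pi=b^\pi(Z)+\sum_i\gamma^\pi_i(Z)\,r_i,\qquad \pi\in\Pi, \tag{1}$$

where $b^\pi$ and $\gamma_i^\pi$ are arbitrary functions. Examples include:

- IPS, with or without clipping, self-normalization or estimated propensities;
- the direct method, DR and SWITCH, with a reward model that is fixed or fitted by a linear smoother;
- balancing weights (Kallus, 2018);
- sums of such estimators along a chain of nets of $\Pi$.

Our lower bounds use binary rewards. For these, (1) also includes the sample average of any function of a record. It does not include estimators whose tuning parameters depend on the rewards.

Throughout, $c$ and $C$ denote positive universal constants, and "large $n$" means larger than a universal constant.

## 3 Limits of Importance Weighting

### 3.1 Minimax Framework

Following Wang et al., we treat $\lambda$, $\mu$ and the target policies as fixed and known, and take the worst case over rewards only. An *instance* is a tuple $(\lambda,\mu,\Pi,R_{\max})$ with $0\le R_{\max}(x,a)\le1$. Every reward distribution on $[0,1]$ with $f\le R_{\max}$ is allowed. The minimax error is

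$$\mathcal R_n=\inf_{\hat v}\ \sup_{\text{rewards}}\ \mathbb E\max_{\pi\in\Pi}|\hat v^\pi-v^\pi|,$$

where the infimum is over possibly randomized estimators that use $n$ records. We write $\mathcal W_n$ for the same quantity with $\hat v$ restricted to weighting estimators.

We write $\mathrm{Reg}_n$ for the minimax value of $\mathbb E[\max_\pi v^\pi-v^{\hat\pi}]$ over rules that select $\hat\pi\in\Pi$. Selecting the policy with the largest estimate shows that $\mathrm{Reg}_n\le2\mathcal R_n$.

### 3.2 The Price of Weighting

**Theorem 1.** *For all integers $2\le n\le m\le n^2$,*

$$c\,\frac{\log n}{\log(2m/n)}\ \le\ \sup\frac{\mathcal W_m}{\mathcal R_n}\ \le\ C\,\frac{\log n}{\log(2m/n)},$$

*where the supremum is over all instances with $\mathcal R_n>0$.*

The lower bound is the main contribution. For $m=n$, its proof gives the following.

**Corollary 1.** *For large $n$ there is an instance with contexts uniform on an interval, two actions, deterministic target policies and $R_{\max}\equiv\beta=1/\log n$, such that*

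$$\mathcal W_n\ge\frac{\beta}{20}\qquad\text{and}\qquad \mathcal R_n\le\frac{C\beta}{\log n}.$$

Reporting $\beta/2$ for every policy has error at most $\beta/2$. On this instance, weighting therefore gains at most a constant factor over discarding the log.

**Scope of the theorem.** The upper bound needs no moment conditions on the weights and does not depend on $|\Pi|$. The lower bound also separates sample sizes polynomially: a weighting estimator given $n^{1+\alpha}$ records can still have error of order $\mathcal R_n/\alpha$. The hard instance depends on $n$ and $m$.

**Comparison with one policy.** For a single linear functional over a convex model, affine estimators are minimax up to constants (Donoho, 1994; Polyanskiy and Wu, 2019). This explains why no gap appears for one policy. The agnostic class is moreover a hyperrectangle, on which linear estimators are nearly minimax even for the whole mean vector under squared loss (Donoho, Liu and MacGibbon, 1990). Corollary 1 shows that neither conclusion carries over to simultaneous evaluation.

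**Comparison with many functionals.** Juditsky and Nemirovski (2020) optimize an affine estimate for each functional and take a union bound. This can lose a factor $\sqrt{\log|\Pi|}$, which is of order $n^{1/4}$ for a class as large as ours. The recent decision-entropy modulus (arXiv:2612.44285) characterizes the sample complexity of convex offline bandits up to factors doubly logarithmic in the number of actions. Its analysis compresses posteriors recursively, and our upper bound uses a device of the same kind.

**Proof sketch.** The policies are the leaves of a tree of depth $L\asymp\log n/\log(2m/n)$. The $k$-th choice along a path fixes the policy's actions on the $k$-th of $L$ sets of contexts. Under pure noise, one can walk down the tree and fit the noise at every level. The resulting policy has the same conditional mean rewards as a policy with a real advantage at every level. A weighting estimator sees only these means, so it errs on all $L$ levels.

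However, each choice also scrambles the actions at all later levels. A real advantage at a later level then creates correlations between *pairs* of records, and these reveal the earlier choices. An estimator that reads them errs on only $O(1)$ levels. Appendix A gives the proof.

### 3.3 Pairwise Geometry Does Not Determine the Risk

The expected supremum of a Gaussian process is determined up to constants by its pairwise distances (Talagrand, 1987). The minimax error has no such description.

**Theorem 2.** *Let $n$ be large, $\beta=1/\log n$ and $\delta\in[1/\log n,1]$. There are two instances with the same $\lambda$, $\mu$ and $R_{\max}\equiv\beta$, and with classes $\Pi=\{\pi_t\}$ and $\tilde\Pi=\{\tilde\pi_t\}$, that have the following properties.*

*(i) For all $t,t'$ and every function $\psi\ge0$ with $\psi(0)=0$,*

$$(1-\delta)\,\mathbb E_\mu\psi(|\rho^{\pi_t}-\rho^{\pi_{t'}}|)\le\mathbb E_\mu\psi(|\rho^{\tilde\pi_t}-\rho^{\tilde\pi_{t'}}|)\le(1+2\delta)\,\mathbb E_\mu\psi(|\rho^{\pi_t}-\rho^{\pi_{t'}}|).$$

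*(ii) Both $\mathcal R_n$ and $\mathrm{Reg}_n$ are at most $C\beta/\log n$ for $\Pi$, and at least $c\delta\beta$ for $\tilde\Pi$.*

Property (i) covers $L_p$ distances, Orlicz distances and the truncated moments that enter bias and variance bounds for SWITCH. Entropy numbers and chaining functionals built from them agree on the two classes up to constants. With $\delta=(\log n)^{-1/2}$, the distortion is $1+o(1)$ and the ratio of risks still diverges.

Large importance weights are not needed for this effect.

**Theorem 3.** *For large $n$ there are a distribution $\lambda$, a number $\varepsilon>0$, and classes of binary classifiers $\mathcal H=\{h_t\}$ and $\tilde{\mathcal H}=\{\tilde h_t\}$ such that*

$$\tfrac34\,\lambda(h_t\ne h_{t'})\le\lambda(\tilde h_t\ne\tilde h_{t'})\le3\,\lambda(h_t\ne h_{t'})\quad\text{for all }t,t'.$$

*With $n$ examples, marginal $\lambda$ and arbitrary label distributions, the minimax excess error is at most $C\varepsilon$ for $\mathcal H$ and at least $c\,\varepsilon\log n/\log\log n$ for $\tilde{\mathcal H}$.*

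Covering numbers characterize sample complexity under a fixed distribution up to factors polynomial in the accuracy (Benedek and Itai, 1991; Hu, Peale and Reingold, 2022). Theorem 3 shows that no refinement by local entropy or chaining can give the agnostic minimax error up to constants. Theorems 2 and 3 are proved in Appendix C.

## 4 Switching on Collisions

### 4.1 A Tree of Policies

Fix large $n$ and $m\ge n$. Set

$$\beta=\frac1{\log n},\qquad A=\frac{20m}{n},\qquad B=\lceil72A^2\rceil,\qquad D_k=\lceil n^{1/4}\rceil B^k .$$

Let $L$ be the largest integer with $D_L\le\sqrt n$, and assume $L\ge1$. Then $L\ge c\log n/\log(2m/n)$ and $2^L\le n^{1/4}$.

A context is a pair $(k,\xi)$, with *level* $k$ uniform on $\{1,\dots,L\}$ and *position* $\xi$ uniform on $[0,1)$. Equivalently, $k+\xi$ is uniform on an interval. The actions are $0$ and $1$, and $R_{\max}\equiv\beta$. At level $k$, the logging policy takes action 1 with probability

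$$p_k=\frac{2Ln_k}{\beta n}\le\frac12,\qquad\text{where } n_k=\frac{D_k}{A}\ge n^{1/4}.$$

Let $\mathcal C(M)$ be the partition of $[0,1)$ into $M$ equal intervals, called cells. A *node* of depth $i$ is a sequence $w=(u_1,\dots,u_i)$, where $u_j$ is a $\pm1$-valued function constant on the cells of $\mathcal C(D_j)$. There are at most $e^{2D_i}$ nodes of depth $i$. We write $w^-$ for the parent of $w$, and $t|_i$ for the prefix of $t$ of length $i$. Leaves are nodes of depth $L$.

Each node $w$ of depth $i\ge1$ has a *mask* $\sigma_{k,w}$ for each level $k>i$. This is a $\pm1$-valued function constant on the cells of $\mathcal C(2^{k-i}D_k)$. Let $S_{k,w}$ be the product of the level-$k$ masks of all nonempty prefixes of $w$. A leaf $t=(u_1,\dots,u_L)$ defines

$$s_{k,t}=u_k\,S_{k,\,t|_{k-1}},$$

which depends only on $t|_k$. The policy $\pi_t$ takes action 1 at $(k,\xi)$ exactly when $s_{k,t}(\xi)=1$.

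It remains to choose the masks. Let $\varphi:[0,1)\to[0,1]$, let $w$ have depth $i<k$, and put $M_{k,i}=2^{k-i-1}D_k$. Define the *energy*

$$e_k(w)=\frac1{M_{k,i}}\sum_{I\in\mathcal C(M_{k,i})}\Big(\frac1{|I|}\int_I\varphi\,S_{k,w}\Big)^2\in[0,1].$$

For any leaf $t$ below $w$, the sign $s_{k,t}/S_{k,w}$ is constant on these cells. By Cauchy–Schwarz,

$$\Big|\int\varphi\,s_{k,t}\Big|\le\sqrt{e_k(t|_i)}\qquad\text{for all } i<k. \tag{2}$$

Call a node $w$ of depth $1\le i<k$ *exceptional* for $(k,\varphi)$ if

$$e_k(w)>\tfrac12e_k(w^-)+2^{i-k}.$$

**Lemma 1.** *The masks can be chosen so that, for every $\varphi$, $k$ and $i$, fewer than $n^2$ nodes of depth $i$ are exceptional for $(k,\varphi)$.*

Thus, whatever the rewards are, the energy roughly halves along all but polynomially many edges of an exponentially large tree. We fix such masks and call the result the *tree instance*.

### 4.2 The Estimator and Its Tuning

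Write $\varphi_k(\xi)=f((k,\xi),1)/\beta$. From now on, $e_k$ is the energy of $\varphi_k$. The value of $\pi_t$ decomposes as

$$v^{\pi_t}=v_0^t+\frac\beta{2L}\sum_{k=1}^L\Big(\int\varphi_k+\int\varphi_k\,s_{k,t}\Big), \tag{3}$$

where $v_0^t$ is the contribution of action 0. That action is logged often, so we estimate $v_0^t$ by its IPS estimate $\hat v_0^t$.

For the other terms, draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ records. If $N>n$, output zero. Declare each kept record with action 1 a *click* with probability equal to its reward. Apart from the truncation at $n$, the positions of the level-$k$ clicks form a Poisson process with intensity $n_k\varphi_k$. Let $\hat a_k(g)$ be the sum of $g$ over these positions, divided by $n_k$. It estimates $\int\varphi_kg$.

We estimate energies from pairs of clicks. For a node $w$ of depth $i<k$ and a cell $I\in\mathcal C(M_{k,i})$, set $Y_I=S_{k,w}(\xi)S_{k,w}(\xi')$ if $I$ contains exactly two level-$k$ clicks $\xi,\xi'$. Otherwise set $Y_I=0$. Let

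$$\hat e_k(w)=\frac{2M_{k,i}}{n_k^2}\sum_IY_I .$$

*Flag* a node $w$ of depth $i\ge1$ if, for some $k>i$,

$$\hat e_k(w)>\tfrac34\,\hat e_k(w^-)+3\cdot2^{i-k}.$$

Let $\ell(t)$ be the depth of the deepest flagged prefix of $t$, or $0$ if there is none. The estimator is

$$\hat v^{\pi_t}=\hat v_0^t+\frac\beta{2L}\Big(\sum_{k\le L}\hat a_k(1)+\sum_{k\le\ell(t)}\hat a_k(s_{k,t})\Big), \tag{4}$$

clipped to $[0,1]$.

**Theorem 4.** *On the tree instance, for every allowed reward distribution, estimator (4) satisfies*

$$\mathbb E\max_t|\hat v^{\pi_t}-v^{\pi_t}|\le C\beta/L .$$

Like SWITCH, (4) uses importance weighting on one side of a threshold and a biased substitute on the other. The direction is reversed, however. The weights $1/p_k$ decrease with $k$, so (4) keeps the *largest* weights. It drops the policy-specific correction where weights are small, because there the collisions show that little is lost.

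The statistic $\hat e_k$ is a signed version of the collision test of Goldreich and Ron (2000). Using the energy of a block to decide whether to keep it comes from block thresholding (Cai, 1999), and keeping all levels above the deepest significant one is in the spirit of Lepski (1990). Lemma 1 is a random-coding argument as in list decoding (Elias, 1991).

## 5 Conclusion

The agnostic optimality of importance weighting does not extend from single policies to classes. Weighting loses a factor of order $\log n$ in the worst case, and never more. The minimax error also depends on more than the distances between policies.

Our classes are built to exhibit these effects, and estimator (4) is tailored to them. We do not give a constant-factor formula for the minimax error of a general class. It remains open whether statistics of pairs always suffice to attain it, and whether the $\log\log n$ in Theorem 3 can be removed.

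## A Proof of Theorem 1

The theorem combines Theorem 4 with two bounds on weighting.

**Proposition 1.** *On the tree instance, $\mathcal W_m\ge\beta/20$.*

**Proposition 2.** *On every instance, for $m\ge n\ge2$, we have $\mathcal W_m\le(32J+128)\,\mathcal R_n$, where $J=\lceil\log n/\log(4m/n)\rceil$.*

*Proof of Theorem 1 and Corollary 1.* The upper bound follows from Proposition 2, since $\log n/\log(2m/n)\ge1/2$.

If $n$ is large and $L\ge1$, Proposition 1 and Theorem 4 give $\mathcal W_m/\mathcal R_n\ge cL$. Taking $m=n$ in those two results gives the corollary.

In the remaining cases $\log n/\log(2m/n)$ is bounded, so any instance with a constant ratio will do. Take $R_{\max}\equiv1$ and one policy that always plays an action logged with probability $1/(2m)$. That action is absent from the log with probability at least $1/2$. Hence $\mathcal W_m\ge1/4$, while $0<\mathcal R_n\le1/2$. ∎

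### A.1 Proof of Proposition 1

**Creating a family of problems.** Let $q=\beta/2$ and use Bernoulli rewards. Define $f^0\equiv q$. For a leaf $t$, define $f^t(x,0)=q$ and

$$f^t((k,\xi),1)=q\,\big(1+\tfrac12s_{k,t}(\xi)\big).$$

Every policy has value $q$ under $f^0$. For uniform $t$, each $s_{k,t}(\xi)$ is a uniform sign, so $\mathbb E\,v^{\pi_t}(f^t)=q+q/4$.

A *group* is the set of level-$k$ records with action 1 in one cell of $\mathcal C(D_k)$. Its size is binomial with mean $mp_k/(LD_k)=1/(10\beta)$. It therefore exceeds $1/\beta$ with probability at most $(e/10)^{1/\beta}\le1/n$. There are at most $2\sqrt n$ groups, so the event $G$ that none exceeds $1/\beta$ has probability at least $1-2/\sqrt n$. This event depends only on $Z$.

**Two experiments.** In the first, $t$ is uniform and independent of $Z$, and the rewards have mean $f^t$.

In the second, the rewards have mean $f^0$. On $G$, we choose $t$ from the data, one level at a time. Given $t|_{k-1}$, consider a level-$k$ group with $N$ records, and write $S_i=S_{k,t|_{k-1}}(\xi_i)$. Define

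$$g=\begin{cases}\dfrac{S_i}{2(1-q)^{N-1}}&\text{if $i$ is the only record of the group with reward 1},\\[8pt]-\dfrac{q\sum_iS_i}{2(1-q)^{N}}&\text{if all its rewards are 0},\\[6pt]0&\text{otherwise.}\end{cases}$$

Since $Nq\le1/2$, we have $(1-q)^N\ge1/2$, and so $|g|\le1$. Conditionally on $Z$ and the earlier levels,

$$\mathbb E\,g=0,\qquad\mathbb E[g\,r_i]=qS_i/2 .$$

Set $u_k=+1$ on the group's cell with probability $(1+g)/2$, and $u_k=-1$ otherwise, using independent coins.

Different groups have independent rewards. Thus $u_k$ is uniform given $Z$ and all rewards and choices at earlier levels. It follows that $t$ is uniform given $Z$, and that later choices carry no further information about the level-$k$ rewards. For a record in a cell where $u_k=u$,

$$\mathbb E[r_i\mid Z,t]=\mathbb E[r_i(1+ug)]=q(1+uS_i/2)=f^t(x_i,1).$$

Records with action 0 have conditional mean $q$.

**Comparing the experiments.** On $G$, the two experiments have the same law of $(Z,t)$ and the same means $\mathbb E[r_i\mid Z,t]$. Hence any estimator (1) with finite risk has the same value of $\mathbb E[\mathbf 1_G\,\hat v^{\pi_t}]$ in both. The values of $\mathbb E[\mathbf 1_G\,v^{\pi_t}]$ differ by $\mathbb P(G)\,q/4$. In each experiment, the error at $\pi_t$ is at most the maximum error over $\Pi$. The worst-case risk is therefore at least $\mathbb P(G)\,q/8\ge\beta/20$. ∎

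### A.2 Proof of Proposition 2

Write $z=(x,a)$. Parametrize the mean rewards as $f_\theta=R_{\max}(1+\theta)/2$ with $|\theta|\le1$. Let $\nu$ be the measure with density $f_0=R_{\max}/2$ relative to the law of $z$. Its mass is at most $1/2$. Inner products and norms in this subsection are taken under $\nu$.

Let $t$ now range over $\Pi\times\{\pm1\}$, with $\rho_t=\pm\rho^\pi$, and let $-t$ denote a change of sign. Define

$$\|\theta\|_\Pi=\max_t\langle\rho_t,\theta\rangle=\max_\pi|v^\pi(f_\theta)-v^\pi(f_0)|.$$

Let $P_\theta$ be the law of $n$ records with Bernoulli rewards of mean $f_\theta$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(P_\theta\|P_0)\le2n\|\theta\|_2^2. \tag{5}$$

**A convex upper bound on $\mathcal W_m$.** Let $\omega=(z_i,b_i,\epsilon_i)_{i\le m}$ be i.i.d., where $z_i$ follows the logging distribution, $b_i\sim\mathrm{Bernoulli}(R_{\max}(z_i))$, and $\epsilon_i$ is an independent uniform sign. For bounded functions $\gamma_t$, put

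$$\Xi(\gamma_t)=\frac1m\sum_i\epsilon_ib_i\gamma_t(z_i),\qquad F(\gamma)=\mathbb E\max_t\big[\|\rho_t-\gamma_t\|_1+2\,\Xi(\gamma_t)\big].$$

The function $F$ is convex and invariant under $(\gamma_t)\mapsto(-\gamma_{-t})$. In taking its infimum, we may therefore assume $\gamma_{-t}=-\gamma_t$. With $\gamma_\pi=\gamma_{(\pi,+1)}$, consider the weighting estimator

$$\hat v^\pi=v^\pi(f_0)-\mathbb E_\mu[\gamma_\pi f_0]+\frac1m\sum_i\gamma_\pi(z_i)\,r_i .$$

Its bias is at most $\|\rho^\pi-\gamma_\pi\|_1$ in absolute value. Symmetrization bounds its risk by $F(\gamma)$ with $r_i$ in place of $b_i$.

For convex $h$, the map $r\mapsto h(r)+h(-r)$ is convex and nondecreasing on $[0,1]$. Since $\mathbb E[r_i\mid z_i]\le R_{\max}(z_i)$, replacing the $r_i$ by the $b_i$ one at a time can only increase the bound. Thus $\mathcal W_m\le\inf F$.

**Duality.** We can write

$$F(\gamma)=\max_{\kappa,\vartheta}\sum_t\Big(\langle\rho_t-\gamma_t,\vartheta_t\rangle+2\,\mathbb E[\kappa_t(\omega)\,\Xi(\gamma_t)]\Big),$$

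where $\kappa_t\ge0$, $\sum_t\kappa_t=1$, and $\vartheta_t$ is a function of $z$ with $|\vartheta_t|\le\mathbb E\kappa_t$. This set is convex and weak\* compact, and the payoff is affine and continuous in each argument. Sion's minimax theorem lets us exchange the infimum and the maximum. At a maximizer, the terms linear in $\gamma$ must vanish, because otherwise the infimum would be $-\infty$.

Draw $t$ with probabilities $\kappa_t(\omega)$, and set $\theta_t=\vartheta_t/\mathbb E\kappa_t$. Then $|\theta_t|\le1$, and for every bounded function $g$,

$$\langle g,\theta_t\rangle=2\,\mathbb E[\Xi(g)\mid t],\qquad \mathcal W_m\le\mathbb E\langle\rho_t,\theta_t\rangle\le\mathbb E\|\theta_t\|_\Pi. \tag{6}$$

**Information controls posterior means.** We argue as in Russo and Zou (2016). Let $V$ depend on $\omega$ only through $t$, and let $\theta_V=\mathbb E[\theta_t\mid V]$. For $|g|\le1$,

$$\log\mathbb E\,e^{m\Xi(g)}\le m\,\mathbb E_\mu[R_{\max}(\cosh g-1)]\le2m\|g\|_2^2 .$$

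Apply the Donsker–Varadhan inequality to the law of $\omega$ given $V$, with $g=\theta_V/8$. By (6), its divergence from the law of $\omega$ is at least $m(\frac1{16}-\frac1{32})\|\theta_V\|_2^2$. Averaging over $V$ and using data processing,

$$\mathbb E\|\theta_V\|_2^2\le32\,I(t;V)/m. \tag{7}$$

**Iteration.** Let $\theta^{(0)}=\theta_t$. Given everything so far, draw $V_j\sim P_{\theta^{(j-1)}/16}$, and set $\theta^{(j)}=\mathbb E[\theta^{(j-1)}\mid V_j]$. The sequence $t,V_1,V_2,\dots$ is a Markov chain, so by induction $\theta^{(j)}=\mathbb E[\theta_t\mid V_j]$. By (5),

$$I(t;V_j)\le\frac n{128}\,\mathbb E\|\theta^{(j-1)}\|_2^2 .$$

By (7), each step multiplies $\mathbb E\|\theta^{(j)}\|_2^2$ by at most $n/(4m)$. Hence $\mathbb E\|\theta^{(J)}\|_2^2\le1/n$.

Under any prior, the expected error of the posterior mean in a seminorm is at most twice that of any estimator. This follows from the triangle inequality and Jensen's inequality. Therefore

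$$\mathbb E\|\theta^{(j-1)}-\theta^{(j)}\|_\Pi\le32\,\mathcal R_n .$$

Finally, for any $|\theta|\le1$, let $\theta'=\theta/(16+16\sqrt n\|\theta\|_2)$. By (5) and Pinsker's inequality, $P_{\theta'}$ and $P_0$ are within $1/16$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge\|\theta'\|_\Pi/4$, that is,

$$\|\theta\|_\Pi\le64\,\mathcal R_n\,(1+\sqrt n\|\theta\|_2).$$

Thus $\mathbb E\|\theta^{(J)}\|_\Pi\le128\,\mathcal R_n$. Adding the $J$ steps and using (6) completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Draw all mask values independently and uniformly. Fix $\varphi$, $k$ and $i$, put $\tau=2^{i-k}$, and condition on the masks of depth less than $i$.

Let $w$ have depth $i$. Each cell of $\mathcal C(M_{k,i})$ has two halves. Let $y'$ and $y''$ be the averages of $\varphi S_{k,w^-}$ over them. The average of $\varphi S_{k,w}$ over the cell is $(\pm y'\pm y'')/2$ with independent signs. Hence $e_k(w)$ is an average of $M_{k,i}$ independent variables in $[0,1]$, and its mean is $e_k(w^-)/2$.

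We have $M_{k,i}\tau^2=(B/2)^{k-i}D_i/2\ge6D_i$. By Hoeffding's inequality,

$$\mathbb P\big(e_k(w)>\tfrac12e_k(w^-)+\tau/2\big)\le e^{-3D_i}.$$

These events are conditionally independent across the at most $e^{2D_i}$ nodes of depth $i$. The probability that $n^2$ of them occur is at most $(e^{2D_i}e^{-3D_i})^{n^2}\le e^{-n^2}$.

The energies depend on $\varphi$ only through its averages over the $M_{k,0}\le n$ finest cells. Round these averages to multiples of $1/n$. This leaves at most $(n+1)^n$ possibilities, and changes $e_k(w)-e_k(w^-)/2$ by at most $3/n\le\tau/2$. Since $L^2(n+1)^ne^{-n^2}<1$, some choice of masks works for all $\varphi$, $k$ and $i$. ∎

### B.2 Proof of Theorem 4

The event $N>n$ has probability at most $e^{-n/6}$, so we may analyze the untruncated Poisson processes. The IPS terms for action 0 lie in $[0,2]$, and $\log|\Pi|\le2\sqrt n$. The maximal form of Hoeffding's inequality gives

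$$\mathbb E\max_t|\hat v_0^t-v_0^t|\le Cn^{-1/4}\le C\beta/L .$$

**Energies are estimated uniformly.** Fix $w$ of depth $i<k$. Write $M=M_{k,i}$, $\tau=2^{i-k}$ and $\eta=n_k/M\le1/20$. The variables $Y_I$ are independent, and

$$\mathbb E\,Y_I=\frac12\Big(n_k\int_I\varphi_kS_{k,w}\Big)^2\exp\Big(-n_k\int_I\varphi_k\Big),\qquad\mathbb E\,Y_I^2\le\frac{\eta^2}2 .$$

The exponential factor lies in $[e^{-\eta},1]$, so $0.9\,e_k(w)\le\mathbb E\,\hat e_k(w)\le e_k(w)$.

Put $U=M\eta^2/2$, so that $\hat e_k(w)=\sum_IY_I/U$. By Bernstein's inequality, $\hat e_k(w)$ deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2U/3}$. Moreover,

$$\tau^2U=(B/8)^{k-i}D_i/A^2\ge9D_i .$$

A union bound shows that, with probability at least $1-2L^2e^{-D_0}$, all $k$ and all $w$ of depth $i<k$ satisfy

$$0.9\,e_k(w)-2^{i-k}\le\hat e_k(w)\le e_k(w)+2^{i-k}. \tag{8}$$

Assume (8) from now on.

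**Levels up to the threshold.** If $w$ is flagged at level $k$, then

$$e_k(w)>\tfrac34\big(0.9\,e_k(w^-)-\tau\big)+2\tau\ge\tfrac12e_k(w^-)+\tau .$$

So every flagged node lies in the set $\mathcal E$ of nodes exceptional for some $(k,\varphi_k)$. This set does not depend on the data, and Lemma 1 gives $|\mathcal E|\le L^2n^2$.

For fixed $|g|\le1$, Bernstein's inequality for Poisson sums gives

$$\mathbb P\Big(\Big|\hat a_k(g)-\int\varphi_kg\Big|>\frac1L\Big)\le2e^{-n_k/(3L^2)} .$$

Apply this to $g=1$, and to every $s_{k,t}$ for which $t|_k$ is a prefix of a node in $\mathcal E$. There are polynomially many such functions and $n_k\ge n^{1/4}$, so all these estimates are within $1/L$ with probability at least $1-1/n$. On that event, the terms inside the parentheses of (4) have total error at most 2, simultaneously for all $t$.

**Levels beyond the threshold.** If $w$ has depth $1\le i<k$ and is not flagged, then (8) gives

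$$e_k(w)\le\tfrac56\,e_k(w^-)+6\cdot2^{i-k}. \tag{9}$$

Fix $t$ and $k>\ell=\ell(t)$, and let $h=\lfloor(k-\ell-1)/2\rfloor$. The prefixes of depth $i=\ell+1,\dots,\ell+h$ are not flagged, and each has $k-i\ge h+1$. Iterating (9) from $e_k(t|_\ell)\le1$,

$$e_k(t|_{\ell+h})\le(5/6)^h+36\cdot2^{-h-1}\le19\,(5/6)^h .$$

Each value of $h$ arises from at most two levels. By (2), the omitted terms satisfy

$$\sum_{k>\ell}\Big|\int\varphi_k\,s_{k,t}\Big|\le2\sqrt{19}\sum_{h\ge0}(5/6)^{h/2}\le C .$$

Comparing (3) and (4), the error due to action 1 is at most $C\beta/L$ for all $t$. The excluded events have probability $O(1/n)$, and the error on them is at most 1. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Take the tree instance with $m=n$, so that $A=20$ and $L\asymp\log n$. Add three independent coordinates $\xi',\xi'',\zeta$, uniform on $[0,1)$, to each context. The class $\Pi$ ignores them. Theorem 4 still applies to $\Pi$ and gives both upper bounds.

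Define $\tilde\pi_t$ in the same way as $\pi_t$, with $s_{k,t}(\xi)$ replaced by

$$\tilde s_{k,t}=\begin{cases}s_{k,t}(\xi)\,s_{k,t}(\xi')\,s_{k,t}(\xi'')&\text{if }\zeta\le\delta,\\ s_{k,t}(\xi)&\text{otherwise.}\end{cases}$$

**Geometry.** Let $c_k=\int s_{k,t}s_{k,t'}$. At level $k$, the policies $\pi_t$ and $\pi_{t'}$ disagree with probability $(1-c_k)/2$. Their counterparts in $\tilde\Pi$ disagree with probability

$$(1-\delta)\frac{1-c_k}2+\delta\,\frac{1-c_k^3}2=\frac{1-c_k}2\,\big(1+\delta(c_k+c_k^2)\big).$$

Here $c_k+c_k^2\in[-1/4,2]$. The absolute difference of importance weights is $1/\mu(a\mid x)$ where two policies disagree, and zero elsewhere. Since $\mu$ depends on $x$ only through its level, (i) follows.

**Hardness.** Let $q=\beta/2$ and draw $t$ uniformly. Use Bernoulli rewards with

$$f^t(x,0)=q,\qquad f^t(x,1)=q\big(1+\tfrac12\tilde s_{k,t}\mathbf 1(\zeta\le\delta)\big).$$

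In the notation of Lemma 2 below,

$$2n\,\Gamma(t,t')=\sum_k\frac{2np_k}{L}\cdot\frac{\delta q\,c_k^3}{4(1-q)}\le\sum_kn_kc_k^2\le\frac18\sum_kD_kc_k^2 .$$

Given $t'$ and $t|_{k-1}$, the correlation $c_k$ is a sum of $D_k$ independent uniform signs with coefficients of size at most $1/D_k$. By Lemmas 2 and 3, the posterior mean $\hat f$ satisfies $n\,\mathbb E\,\mathbb E_\mu\mathrm{kl}(\hat f,q)\le L$.

Now use $\mathrm{kl}(y,q)\ge(y-q)^2/(2\beta)$ for $y\le\beta$, together with $p_k\ge p_1$. This gives

$$\mathbb E\,\mathbb E_\lambda(\hat f(x,1)-q)^2\le\frac{2\beta L}{np_1}=\frac{\beta^2}{n_1}.$$

Any selected policy therefore has expected value at most $q+\beta n^{-1/8}$. The policy $\tilde\pi_t$ has expected value $q+\delta\beta/8$. For large $n$, we conclude that $2\mathcal R_n\ge\mathrm{Reg}_n\ge\delta\beta/16$ for $\tilde\Pi$. ∎

### C.2 Proof of Theorem 3

**Construction.** Define $D_k$, $L$ and the nodes as in Section 4.1, but with $B=\lceil\log^5n\rceil$. Then $L\asymp\log n/\log\log n$. View $u_k$ as a vector in $\{\pm1\}^{D_k}$. Put

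$$\varepsilon=D_L/n,\qquad\alpha_k=D_k/D_L,\qquad p_k=\varepsilon/\alpha_k\le1/D_k .$$

A context has level $k$ with probability $p_k$. The remaining mass lies on one point, where all classifiers predict $+1$. A level-$k$ context carries an independent uniform pair $(I_w,\sigma_w)\in\{1,\dots,D_k\}\times\{\pm1\}$ for each node $w$ of depth $k-1$. On that level, define

$$h_t(x)=\sigma_w\,u_k(I_w),\qquad w=t|_{k-1}.$$

Give each context three independent copies of these coordinates. The classifier $h_t$ reads the first copy, and $\tilde h_t$ is the product of the outputs of $h_t$ on all three. The calculation in Appendix C.1, with $\delta=1$, gives the claimed comparison of distances.

**Upper bound for $\mathcal H$.** Let $y\in\{\pm1\}$ be the label. Excess error is half the shortfall in $\mathbb E[y\,h(x)]$. It therefore suffices to estimate

$$\sum_kp_k\operatorname{avg}_I\big[u_k(I)\,\theta_{t|_{k-1},I}\big],\qquad\theta_{w,I}=\mathbb E[y\sigma_w\mid\text{level }k,\ I_w=I],$$

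to within $C\varepsilon$, simultaneously for all $t$.

Use two independent Poisson samples of mean size $n/3$. Their total size exceeds $n$ with exponentially small probability. Fix $w$ of depth $k-1$. In each sample, the number of level-$k$ examples with $I_w=I$ is Poisson with mean $\eta=1/(3\alpha_k^2)\ge1/3$. Let $X_I$ and $X'_I$ be the sums of $y\sigma_w/\eta$ over these examples in the two samples. They are independent, have mean $\theta_I=\theta_{w,I}$, and have sub-exponential norm at most $C\alpha_k$ after centering. Define

$$T_w=\operatorname{avg}_I\big[\operatorname{sign}(X_I)\,X'_I\big],\qquad\operatorname{sign}(0)=0 .$$

The majority vote of $N$ independent signs of mean $\theta$ has expectation within constant factors of $\operatorname{sign}(\theta)\min(1,\sqrt N|\theta|)$. Averaging over the Poisson count gives

$$\mathbb E\,T_w\asymp\operatorname{avg}_I\min\big(|\theta_I|,\ \theta_I^2/\alpha_k\big). \tag{10}$$

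A wrong sign forces $|X_I-\theta_I|\ge|\theta_I|$. Hence

$$\big|\operatorname{sign}(X_I)X'_I-|\theta_I|\big|\le2|X_I-\theta_I|+|X'_I-\theta_I| ,$$

so the centered summands of $T_w$ also have sub-exponential norm at most $C\alpha_k$. By Bernstein's inequality, the two bounds

$$|T_w-\mathbb E\,T_w|\le\alpha_k/L^2,\qquad\operatorname{avg}_I|X_I-\theta_I|\le C\alpha_k \tag{11}$$

fail with probability at most $4e^{-cD_k/L^4}\le4e^{-3D_{k-1}}$. They therefore hold at all nodes, except with probability at most $n^{-2}$.

Flag $w$ if $T_w>2\alpha_k/L^2$. By (10) and (11), flagged and unflagged nodes behave as follows.

- A flagged node has $\operatorname{avg}_I\theta_I^2\ge c\alpha_k^2/L^2$. The functions $\sqrt{D_k}\,\sigma_w\mathbf 1(I_w=I)$ are orthonormal on level $k$, so Bessel's inequality gives $\sum_w\operatorname{avg}_I\theta_{w,I}^2\le1$. Since $\alpha_k^2\ge1/n$, all flagged nodes lie in a data-independent set $\mathcal E$ of size at most $n^2$.
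- An unflagged node has $\operatorname{avg}_I|\theta_I|\le C\alpha_k/L$. This follows from $|\theta|\le\alpha_k/L+L\min(|\theta|,\theta^2/\alpha_k)$.

For a leaf $t$, let $j$ be the largest level for which $t|_{j-1}$ is flagged, or $0$ if there is none. For $k\le j$, estimate the level-$k$ term by $p_k\operatorname{avg}_I[u_k(I)X_I]$, computed at the node $t|_{k-1}$. For $k>j$, estimate it by zero.

For $k<j$, the node $t|_k$ is a prefix of a member of $\mathcal E$. By Bernstein's inequality and a union bound over $\mathcal E$, each such term has error at most $p_k\alpha_k/L=\varepsilon/L$, except with total probability at most $n^{-2}$. Level $j$ has error at most $C\varepsilon$ by (11). Each later level has error at most $C\varepsilon/L$. The total is at most $C\varepsilon$, and the failure probabilities are negligible because $\varepsilon\ge1/n$.

**Lower bound for $\tilde{\mathcal H}$.** Draw $t$ uniformly. Let $\mathbb E[y\mid x]=\phi^t(x)$, where $\phi^t=\alpha_k\tilde h_t/4$ on level $k$ and $\phi^t=0$ at the extra point. Then $\mathbb E[y\,\tilde h_t]=L\varepsilon/4$.

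Let $c_k$ be the correlation of $h_t$ and $h_{t'}$ on level $k$. It is zero unless $t|_{k-1}=t'|_{k-1}$, in which case it is an average of $D_k$ independent uniform signs. Apply Lemma 2 with a single action, $f^t=(1+\phi^t)/2$ and $q=1/2$. Since $np_k\alpha_k^2=D_k$,

$$2n\,\Gamma(t,t')=\frac18\sum_kD_kc_k^3\le\frac18\sum_kD_kc_k^2 .$$

By Lemma 3 and Pinsker's inequality, the posterior mean $\hat\phi$ satisfies $\mathbb E\,\mathbb E_\lambda\hat\phi^2\le2L/n$. Its support has mass at most $2p_1$, so

$$\mathbb E\,\mathbb E_\lambda|\hat\phi|\le\sqrt{4p_1L/n}=2\varepsilon\sqrt{L/D_1}\le\varepsilon .$$

Every learner thus has expected correlation at most $\varepsilon$ with the label. Its expected excess error is at least $(L/4-1)\varepsilon/2$. ∎

## D Utility Lemmas

We write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions. The first lemma is a form of the second-moment method (Ingster and Suslina, 2003).

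**Lemma 2.** *Let $t$ and $t'$ be independent and uniform on a finite set, and let the rewards be Bernoulli with mean $f^t$. For $q\in(0,1)$, put*

$$\Gamma(t,t')=\frac{\mathbb E_\mu[(f^t-q)(f^{t'}-q)]}{q(1-q)}.$$

*The posterior mean $\hat f$ of $f^t$ given $n$ records satisfies*

$$n\,\mathbb E\,\mathbb E_\mu\mathrm{kl}(\hat f,q)\le\log\mathbb E\,e^{2n\Gamma(t,t')}.$$

*Proof.* Consider the KL divergence between the law of $2n$ records under the prior and their law under $f\equiv q$. It is at most

$$\log(1+\chi^2)=\log\mathbb E(1+\Gamma)^{2n}\le\log\mathbb E\,e^{2n\Gamma},$$

where we used that $1+\Gamma\ge0$, being an inner product of likelihood ratios. By the chain rule, the divergence equals $\sum_{i=0}^{2n-1}\mathbb E\,\mathbb E_\mu\mathrm{kl}(\hat f_i,q)$, where $\hat f_i$ is the posterior mean given $i$ records. Since $\hat f_i$ is a martingale and $\mathrm{kl}$ is convex, these nonnegative terms are nondecreasing. Keeping the last $n$ of them gives the claim. ∎

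**Lemma 3.** *Let $c_1,\dots,c_L$ be adapted to a filtration. Suppose that, given the past, $c_k$ is a sum of $D_k$ independent uniform signs with coefficients of size at most $1/D_k$. Then*

$$\mathbb E\exp\Big(\frac18\sum_kD_kc_k^2\Big)\le e^L .$$

*Proof.* Given the past, $X=\sqrt{D_k}\,c_k$ satisfies $\mathbb E\,e^{sX}\le e^{s^2/2}$ for all $s$. With $g$ an independent standard Gaussian,

$$\mathbb E\,e^{X^2/8}=\mathbb E\,e^{gX/2}\le\mathbb E\,e^{g^2/8}=(3/4)^{-1/2}\le e .$$

Apply this for $k=L,L-1,\dots,1$. ∎
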